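# Chains of Identical Moving-Boundary Port-Hamiltonian Elements: A Sharp Order Barrier for the Telegrapher's Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study spatial discretizations of the lossless telegrapher's equations on a moving interval, with the voltage prescribed at one end and the current at the other. Each cell of a uniform moving mesh carries a copy of one linear, scale-invariant element, which has Lipschitz dependence on the velocities of its end points and satisfies the moving-boundary power balance exactly. We prove that, whatever its state dimension, an element of order two or higher yields a scheme that is unstable for some arbitrarily slow motions. The barrier is sharp. For all $C^2$ motions slower than the waves, we construct a stable first-order scheme of this type, and a stable second-order scheme that keeps the exact balance but uses different elements in the two end cells. For the same motions, the scheme of Meijer, Das and Weiland, which gives up the exact balance, is shown to be stable and second-order convergent.

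## 1. Introduction

A boundary port-Hamiltonian (pH) system exchanges energy with its environment only through its ports [2]. On a fixed domain this suggests a modular discretization: replace every cell by a finite-dimensional pH system with the same ports, and interconnect the cells. The mixed elements of Golo et al. [3] are the standard example. With passive boundary conditions, stability then follows directly from the power balance.

Meijer, Das and Weiland [1] derived the power balance on a time-varying interval. They proposed to obtain dynamic meshes by treating each cell as a moving-boundary pH system. Their own scheme for the lossless transmission line (TL) extends [3], but, as they point out, it loses the power balance when the boundaries move. Restoring the balance is the natural next step. However, a moving boundary can supply energy, so the balance no longer implies stability.

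Several methods for waves on moving meshes are known. Toledo-Zucco, Matignon and Poussot-Vassal [4] give a scattering-passive finite element method for scalar transport. High-order methods with energy estimates are obtained from summation by parts [5], discontinuous Galerkin elements [6,7], and unfitted space-time elements [8]. These high-order methods use penalty terms or numerical fluxes, instead of interconnecting lossless cells through their physical ports. On fixed meshes, spurious high-frequency waves are known to affect boundary observability [9,10], and a cellwise criterion for this appears in [11]. We know of no earlier result that limits the accuracy of elements with an exact moving-boundary balance.

This leads to two questions. Firstly, how accurate can a stable scheme be if it is assembled from copies of one element with the exact balance? Secondly, which requirement has to be relaxed to do better?

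We answer these questions for the TL on a uniform moving mesh, with the boundary inputs used in [1]. Our main result is an order barrier, in the spirit of Godunov's theorem for monotone schemes [12]. For linear, scale-invariant elements with Lipschitz dependence on the mesh velocities, stability under slow motions limits the order to one (Theorem 1). We then show, for $C^2$ motions slower than the waves, that relaxing any one of the three requirements in the following table restores stability.

| Scheme | Identical elements | Exact balance | Order | Stable |
|---|---|---|---|---|
| Every chain in Theorem 1 | yes | yes | $\geqslant2$ | no |
| Ladder chain (Theorem 2) | yes | yes | 1 | yes |
| Hybrid chain (Theorem 2) | all but two | yes | 2 | yes |
| Scheme of [1] (Proposition 2) | yes | no | 2 | yes |

The proofs draw on classical ideas. We use normal modes [13], the polynomial form of lossless two-ports [15], and discrete multipliers like those in [9,10]. Trefethen [14] showed that an infinite numerical reflection coefficient can cause severe growth between two boundaries, and this is the mechanism in one of our three cases. The new point is that accuracy and exact balance force one of the three cases for every element. Proposition 1 adapts the distinction between open-circuit and short-circuit stability of active networks [16]. The use of less accurate end cells follows Gustafsson's principle [17].

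Section 2 defines the class of elements. Section 3 presents the lower bounds, and Section 4 the stable schemes. Section 5 concludes, and the proofs are collected in the Appendix.

## 2. Notation and preliminaries

We write $\mathbb C_+=\{\zeta:\operatorname{Re}\zeta>0\}$, $|\cdot|$ for the Euclidean norm, $\mathrm{Id}$ for the identity matrix, and $\Sigma=\begin{bmatrix}0&1\\1&0\end{bmatrix}$. Tuples denote column vectors. For a rational function $f$, let $\tilde f(\zeta)=f(-\zeta)$. The letters $c$ and $K$ denote positive constants that do not depend on the number of cells $N$.

### 2.1 The transmission line on a moving interval

After scaling inductance and capacitance to one, the effort $e=(V,I)$ satisfies

$$\partial_te+\Sigma\,\partial_se=0,\qquad s\in[a(t),b(t)].\tag{1}$$

**Assumption 1.** The boundaries satisfy $a,b\in C^2([0,T])$ and $|\dot a|,|\dot b|<1$. The length $\ell=b-a$ is positive, with $\ell(0)=1$.

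No sign condition on $\dot a\dot b$ is needed. For $H=\frac12\int_a^b|e|^2\,\mathrm ds$, the power balance of [1] reads

$$\dot H=\Pi(\dot a,e(t,a))-\Pi(\dot b,e(t,b)),\qquad \Pi(w,e)=VI-\tfrac w2(V^2+I^2).\tag{2}$$

At a point moving with velocity $w\in(-1,1)$, let $G(w)=(\mathrm{Id}-w\Sigma)^{1/2}$ and $y=(U,J)=G(w)e$. Define the right-going and left-going waves

$$p=\frac{U+J}{\sqrt2}=\sqrt{\frac{1-w}2}\,(V+I),\qquad m=\frac{U-J}{\sqrt2}=\sqrt{\frac{1+w}2}\,(V-I).\tag{3}$$

Then $\Pi=UJ=\frac12(p^2-m^2)$.

As in [1], the mesh has nodes $s_i=a+i\eta$, $0\leqslant i\leqslant N$, where $\eta=\ell/N$. Let $w_i=\dot s_i$ and $\bar w_i=(w_{i-1}+w_i)/2$. Node $i$ carries an effort $e_i=(V_i,I_i)$, from which $y_i,p_i,m_i$ are formed with $w=w_i$.

The boundary inputs are $V_0$ and $I_N$. Let

$$\gamma(w)=\sqrt{\frac{1-w}{1+w}},\qquad \kappa(w)=\frac{1-\gamma(w)}{1+\gamma(w)}\in(-1,1).$$

The homogeneous boundary conditions then take the equivalent forms

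$$\begin{aligned}V_0=0&\iff p_0=-\gamma(\dot a)m_0\iff U_0=-\kappa(\dot a)J_0,\\ I_N=0&\iff p_N=\gamma(\dot b)m_N\iff J_N=-\kappa(\dot b)U_N.\end{aligned}\tag{4}$$

### 2.2 Exact elements

**Definition 1.** An *exact element* on the cell $[s_{i-1},s_i]$ is a system with state $z_i\in\mathbb R^n$ and energy $\frac12|z_i|^2$, of the form

$$\dot z_i=\eta^{-1}Az_i+\eta^{-1/2}Bu_i,\qquad (m_{i-1},p_i)=\eta^{-1/2}Cz_i+Du_i,\qquad u_i=(p_{i-1},m_i).\tag{5}$$

The real matrices $A,B,C,D$ are locally Lipschitz functions of $(w_{i-1},w_i)\in(-1,1)^2$ and satisfy

$$A+A^\top+C^\top C=0,\qquad B+C^\top D=0,\qquad D^\top D=\mathrm{Id}.\tag{6}$$

Condition (6) is equivalent to the balance (2) on the cell, that is,

$$\tfrac{\mathrm d}{\mathrm dt}\tfrac12|z_i|^2=\Pi(w_{i-1},e_{i-1})-\Pi(w_i,e_i).\tag{7}$$

Thus (5) is the scattering representation of a linear lossless pH system. The powers of $\eta$ express invariance under a joint rescaling of space and time, which is a symmetry of (1). The dimension $n$ is arbitrary, and no basis functions are prescribed. Terms proportional to the accelerations could be added without affecting Section 3, where all velocities are constant.

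A *chain* consists of one element on each cell, with neighbours sharing the nodal effort. The interconnection may create algebraic constraints, and we allow this.

For constant velocities, the scattering matrix of an element is

$$S(\zeta)=D+C(\zeta\,\mathrm{Id}-A)^{-1}B=\begin{bmatrix}r_1&\theta_2\\ \theta_1&r_2\end{bmatrix}.\tag{8}$$

A segment of the TL that translates with velocity $v$ delays both waves and reflects neither. This motivates the next definition.

**Definition 2.** An element has *order at least $k$ at velocity $v$* if, for $w_{i-1}=w_i=v$,

$$S(\zeta)=\begin{bmatrix}0&e^{-\zeta/(1+v)}\\ e^{-\zeta/(1-v)}&0\end{bmatrix}+O(\zeta^{k+1})\qquad(\zeta\to0).\tag{9}$$

A signal $e^{\lambda t}$ corresponds to $\zeta=\lambda/N$. Hence (9) is the usual requirement of an error $O(N^{-k-1})$ per cell, imposed only on the port variables.

**Definition 3.** Let $H_N=\frac12\sum_i|z_i|^2$. The *amplification* $\mathcal A_N(T)\in[0,\infty]$ is the least constant such that $H_N(t)\leqslant\mathcal A_N(T)H_N(0)$ on $[0,T]$ for all solutions satisfying (4). A scheme is *stable* for a given motion if $\limsup_{N\to\infty}\mathcal A_N(T)<\infty$.

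The TL itself has finite amplification under Assumption 1; see Appendix E.

## 3. The order barrier

### 3.1 Growing modes

If $p_{i-1}=g\,m_{i-1}$ at the left port of an element, then (8) gives $p_i=\Phi_\zeta(g)m_i$ at the right port, where

$$\Phi_\zeta(g)=r_2+\frac{\theta_1\theta_2\,g}{1-r_1g}=\frac{r_2-dg}{1-r_1g},\qquad d=\det S.\tag{10}$$

Let $\Phi_{i,\zeta}$ be this map for cell $i$, and define

$$\Gamma_0=-\gamma(\dot a),\qquad \Gamma_i(\zeta)=\Phi_{i,\zeta}(\Gamma_{i-1}(\zeta)),\qquad \tau(t)=\int_0^t\frac{\mathrm dt'}{\ell(t')}.$$

**Lemma 1.** *Consider a chain of exact elements with $\dot a,\dot b$ constant, and suppose that $B$ is injective on every cell. For $\zeta\in\mathbb C_+$, each $\Phi_{i,\zeta}$ maps the closed unit disc into the open unit disc. If $\Gamma_N(\zeta)=\gamma(\dot b)$ for some $\zeta\in\mathbb C_+$, then*

$$\mathcal A_N(T)\geqslant\exp\big(2N\tau(T)\operatorname{Re}\zeta\big).$$

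*If $I_N=0$ is replaced by $V_N=0$, the same holds with $-\gamma(\dot b)$ in place of $\gamma(\dot b)$.*

*Proof.* See Appendix A. ∎

### 3.2 Illustrative example: Restoring the balance of the mixed element

Consider two-state elements of the form

$$z_i=\sqrt\eta\,G(\bar w_i)^{-1}x_i,\qquad \dot z_i=\eta^{-1/2}G(\bar w_i)\,\Sigma\,(y_{i-1}-y_i).\tag{11}$$

The *midpoint element* is given by $x_i=(y_{i-1}+y_i)/2$. This relation can be solved for $(m_{i-1},p_i)$, which yields the form (5). Moreover,

$$z_i^\top\dot z_i=x_i^\top\Sigma(y_{i-1}-y_i)=U_{i-1}J_{i-1}-U_iJ_i,\tag{12}$$

so the element is exact. At rest it is the mixed element of [3] that is used in [1]. Its scattering matrix has

$$r_1=r_2=0,\qquad \theta_{1}=\frac{2(1-\bar w_i)-\zeta}{2(1-\bar w_i)+\zeta},\qquad \theta_{2}=\frac{2(1+\bar w_i)-\zeta}{2(1+\bar w_i)+\zeta},$$

so it has order two.

Now take $a=0$ and $b=1+vt$ with $0<v<1$. Multiplying the $2N$ transmission factors shows that $\Gamma_N(N\omega)\to-e^{-8/\omega}$ locally uniformly in $\mathbb C_+$. The limit equals $\gamma(v)$ at $\omega=8/(\operatorname{artanh}v+\mathrm i\pi)$. Hurwitz's theorem and Lemma 1 give

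$$\mathcal A_N(T)\geqslant(1+vT)^{(c_v+o(1))N^2},\qquad c_v=\frac{16\operatorname{artanh}v}{v\,(\pi^2+\operatorname{artanh}^2v)}.$$

This repair of the power balance is therefore violently unstable. Slowing down does not help, since $c_v\to16/\pi^2$ as $v\to0$.

### 3.3 Arbitrary elements

No other element of order two or higher avoids instability.

**Theorem 1.** *Let $0<v_0<1$, and let an exact element have order at least two at every $v\in[0,v_0]$. For the chain of $N$ copies of this element with boundary conditions (4), at least one of the following holds.*

1. *There are $v\in(0,v_0]$ and $c>0$ such that the translation $[a,b]=[vt,1+vt]$ gives $\mathcal A_N(T)\geqslant N^{cT}$ for all large $N$ and all $T>0$.*
2. *There is $c>0$ such that the expansion $[a,b]=[0,1+v_0t]$ gives $\mathcal A_N(T)\geqslant(1+v_0T)^{cN}$ for all large $N$ and all $T>0$.*

*The conclusion also holds if, at these velocities, the element only has order at least one and $r_2(\zeta)=O(\zeta^3)$.*

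*Proof.* See Appendix B. ∎

Both motions satisfy the assumptions of [1], and $v_0$ can be arbitrarily small.

The proof identifies a polynomial whose zeros are the candidate modes at the boundary that supplies energy. Second-order accuracy removes its quadratic term, so its nonzero roots cannot all lie in the open left half-plane. This produces growth unless the element is reflectionless at every frequency. In that remaining case, the sum of the eigenvalues under expansion is too large for stability.

The theorem implies an error bound for every stable chain of identical elements. Feed the wave $m_N=e^{\lambda t}$ into a translating chain with $p_0=0$. The TL returns no wave, whereas the chain returns $p_N=\Phi^N_{\lambda/N}(0)e^{\lambda t}$, where $\Phi^N$ denotes the $N$-th iterate.

**Corollary 1.** *Let an exact element have order at least one at every $v\in[0,v_0]$, and let its chain be stable for the motions in Theorem 1. Then there are $v\in[0,v_0]$ and $\rho\neq0$ such that, at velocity $v$ and for every fixed $\lambda\in\mathbb C_+$,*

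$$\Phi^N_{\lambda/N}(0)=\frac{\rho\lambda\,(1-e^{-\delta\lambda})}{\delta N}+O(N^{-2}),\qquad \delta=\frac2{1-v^2}.$$

*Proof.* See Appendix C. ∎

### 3.4 Dependence on the boundary condition

The balance (2) does not distinguish between prescribing the voltage and prescribing the current. A stable discretization with the exact balance must distinguish between them, even if it is not assembled from cells. To state this, we regard a discretization of the whole segment as one exact element of large dimension.

**Proposition 1.** *Let $[a,b]=[0,1+vt]$ with $0<v<1$. Consider any sequence of exact elements, each used as a single cell. Suppose that, for every real $\lambda>0$, their scattering matrices converge to that of the TL,*

$$\begin{bmatrix}0&(1+v)^{-\lambda/v}\\(1-v)^{\lambda/v}&0\end{bmatrix}.$$

*Impose zero voltage at $a$. Then, for every $T>0$, the larger of the amplifications for zero current at $b$ and for zero voltage at $b$ tends to infinity.*

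*Proof.* See Appendix C. ∎

## 4. Application to dynamic meshing

### 4.1 Stable schemes with the exact power balance

The *ladder element* is (11) with $x_i=(U_i,J_{i-1})$. It satisfies (12). Its outgoing waves are $m_{i-1}=p_{i-1}-\sqrt2J_{i-1}$ and $p_i=\sqrt2U_i-m_i$, so it is an exact element. At rest it is a series inductor followed by a shunt capacitor. Under translation it gives $y_i=(\mathrm{Id}-\zeta(\Sigma-v\,\mathrm{Id})^{-1}+O(\zeta^2))y_{i-1}$, so it has order at least one.

The *ladder chain* uses this element on every cell. The *hybrid chain* uses it on cells $1$ and $N$, and uses the midpoint element on all other cells. In both chains, the states determine $U_1,\dots,U_N$ and $J_0,\dots,J_{N-1}$. The inputs $V_0,I_N$ then determine $U_0,J_N$, so both chains are ordinary differential equations.

Let $e$ be a solution of (1) that is $C^3$ on the closed space-time domain. Let $z^*(t)$ be the state formed from the exact nodal values $e(t,s_i(t))$. A scheme *converges with order $k$* if, for every such $e$, exact boundary inputs and $z(0)=z^*(0)$ give

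$$\max_{0\leqslant t\leqslant T}|z(t)-z^*(t)|=O(N^{-k}).$$

**Theorem 2.** *Let Assumption 1 hold, and let the boundary inputs be $V_0$ and $I_N$. The ladder chain and the hybrid chain satisfy the exact balance (7) on every cell and are stable. The ladder chain converges with order one, and the hybrid chain converges with order two.*

*Proof.* See Appendix D. ∎

The ladder chain attains the barrier. The hybrid chain shows that changing two cells removes the growth found in Section 3.2. It is also second-order accurate at the ports under translation, since two cells contribute errors $O(N^{-2})$ and the others contribute $O(N^{-3})$ each.

### 4.2 A stable scheme without the exact power balance

Let $\bar e_i=(e_{i-1}+e_i)/2$ and $z_i=\sqrt\eta\,\bar e_i$. After undoing the scaling $\hat e=\sqrt\ell\,e$, the scheme of [1, Section 4.1] is

$$\tfrac{\mathrm d}{\mathrm dt}(\eta\bar e_i)=(\Sigma-w_{i-1}\mathrm{Id})e_{i-1}-(\Sigma-w_i\mathrm{Id})e_i.$$

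Since $\dot\eta=w_i-w_{i-1}$, this is equivalent to

$$\eta\,\dot{\bar e}_i=(\Sigma-\bar w_i\mathrm{Id})(e_{i-1}-e_i).\tag{13}$$

**Proposition 2.** *Under Assumption 1, the scheme (13) with inputs $V_0,I_N$ is stable and converges with order two. Its stability bound holds for all solutions with $V_0I_0=V_NI_N=0$.*

*Proof.* See Appendix E. ∎

Thus the defect in the power balance observed in [1] cannot be removed, within the class of Definition 1, while keeping identical elements, second order and stability.

## 5. Conclusions

For the TL on a uniform moving mesh with voltage and current inputs, first order is the best accuracy that a stable chain of identical exact elements can have. This order is attained. Second order becomes possible if the two end cells are changed or if the exact balance is given up. The barrier does not apply to dissipative or nonlinear elements, and we have not determined the highest order attainable with special end cells.

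## Appendix

### A. Proof of Lemma 1

By (6), $A$ has no eigenvalue in $\mathbb C_+$. Suppose that $\zeta$ is not an eigenvalue, and let $u\in\mathbb C^2$ and $z=(\zeta\,\mathrm{Id}-A)^{-1}Bu$. Taking the inner product of $\zeta z=Az+Bu$ with $z$ and using (6) gives

$$|u|^2-|S(\zeta)u|^2=2\operatorname{Re}\zeta\;|(\zeta\,\mathrm{Id}-A)^{-1}Bu|^2.\tag{A.1}$$

Hence $S$ is contractive in $\mathbb C_+$. It has no pole on the imaginary axis or at infinity, and it is unitary there. At any $\zeta\in\mathbb C_+$, it is a strict contraction if and only if $B$ is injective.

Let $B$ be injective, $\zeta\in\mathbb C_+$ and $|g|\leqslant1$. Then $|r_1|<1$, so we can set $\beta=\theta_2/(1-r_1g)$ and $u=(g\beta,1)$. Since $Su=(\beta,\Phi_\zeta(g))$, (A.1) becomes

$$1-|\Phi_\zeta(g)|^2=|\beta|^2(1-|g|^2)+2\operatorname{Re}\zeta\;|(\zeta\,\mathrm{Id}-A)^{-1}Bu|^2.\tag{A.2}$$

The right-hand side is positive, which proves the first claim. The identity (A.2) also holds on the imaginary axis wherever its terms are defined.

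For the second claim, define constant amplitudes by

$$m_N=1,\qquad m_{i-1}=\frac{\theta_2m_i}{1-r_1\Gamma_{i-1}},\qquad p_i=\Gamma_im_i,\qquad z_i=(\zeta\,\mathrm{Id}-A)^{-1}Bu_i,$$

using the coefficients of cell $i$. Multiply the states by $e^{N\zeta\tau(t)}$ and the waves by $\eta^{-1/2}e^{N\zeta\tau(t)}$. Since $N\dot\tau=1/\eta$, the result solves (5). It satisfies (4) because $\Gamma_0=-\gamma(\dot a)$ and $\Gamma_N=\gamma(\dot b)$.

We have $z_N\ne0$ because $B$ is injective. The energy therefore grows by the stated factor, and the bound in Definition 3 extends to complex solutions by taking real and imaginary parts. Finally, $V_N=0$ is equivalent to $p_N=-\gamma(\dot b)m_N$. ∎

### B. Proof of Theorem 1

We use only the weaker hypothesis in the last sentence of the theorem. For $v\in[0,v_0]$, (9) shows that $S'(0)$ is invertible. If $B(v,v)u=0$, then $S(\zeta)u$ is constant, so $u=0$. Thus $B(v,v)$ is injective.

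#### B.1 The boundary polynomial

Suppose first that $r_2\not\equiv0$ at some velocity $v\in(0,v_0]$. Consider translation at that velocity, and write $\gamma=\gamma(v)\in(0,1)$. All cells have the same scattering matrix, and $\tau(t)=t$. By Lemma 1, alternative 1 follows if, for all large $N$, the equation

$$\Phi_\zeta^N(-\gamma)=\gamma\tag{B.1}$$

has a root with $\operatorname{Re}\zeta\geqslant c\log N/N$.

The function $d$ is real rational, bounded in $\mathbb C_+$, and unimodular on the imaginary axis, with $d(0)=-1$. Hence $d=-\tilde q/q$ for a real polynomial $q$ whose zeros lie in the open left half-plane.

Unitarity gives $S^{-1}=\tilde S^\top$, and so $r_2=d\tilde r_1$. The function $R=qr_2=-\tilde q\tilde r_1$ therefore has no finite pole in either closed half-plane, so it is a real polynomial. We obtain

$$r_2=R/q,\qquad r_1=-\tilde R/q,\qquad 1+d=(q-\tilde q)/q.$$

Substitution in (10) gives

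$$\Phi_\zeta(\gamma)-\gamma=\frac{P}{q\,(1-\gamma r_1)},\qquad P=R-\gamma^2\tilde R-\gamma(q-\tilde q).\tag{B.2}$$

By (9), $1+d=\delta\zeta+O(\zeta^2)$ with $\delta=2/(1-v^2)$. The odd polynomial $q-\tilde q$ thus has a simple zero at the origin. Since $R=O(\zeta^3)$, it follows that

$$P(\zeta)=P'(0)\,\zeta+O(\zeta^3),\qquad P'(0)\neq0.$$

Consequently, the nonzero roots $\zeta_j$ of $P$, counted with multiplicity, satisfy

$$\sum_j1/\zeta_j=0.$$

Taking real parts, either $P$ has a root in $\mathbb C_+$ or all its roots lie on the imaginary axis.

#### B.2 A root in the right half-plane

For $\zeta\in\mathbb C_+$, the map $\Phi_\zeta$ sends the unit disc into a compact subset of itself. It is therefore a strict contraction for the hyperbolic metric, and $\Phi_\zeta^N(-\gamma)$ converges to its unique fixed point $\Gamma_\infty(\zeta)$ in the disc. By Vitali's theorem, the convergence is locally uniform in $\zeta$.

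By (B.2), the zeros of $\Gamma_\infty-\gamma$ are exactly the roots of $P$ in $\mathbb C_+$. If $\zeta_0$ is such a root, Hurwitz's theorem gives roots of (B.1) that converge to $\zeta_0$. Their real parts are eventually bounded below by a positive constant, which is more than required.

#### B.3 All roots on the imaginary axis

In this case the real polynomial $P$ is odd. Its even part is $1-\gamma^2$ times the even part of $R$. Hence $R$ is odd, and $r_1=r_2=:r$.

The rational function $\mu=R/(q-\tilde q)=r/(1+d)$ vanishes at the origin but not identically. Being nonconstant, it takes the value $\gamma/(1+\gamma^2)$ at some $\zeta_0\in\mathbb C\cup\{\infty\}$. Since $P=(q-\tilde q)\big((1+\gamma^2)\mu-\gamma\big)$, the point $\zeta_0$ is imaginary or infinite.

The map $g\mapsto g/(1+g^2)$ has nonzero derivative at $\gamma$. Near $\zeta_0$ there is thus a nonconstant analytic function $\alpha$ with

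$$\alpha(\zeta_0)=\gamma,\qquad \alpha/(1+\alpha^2)=\mu.$$

Using $r(1+\alpha^2)=(1+d)\alpha$, we compute

$$\Phi_\zeta(g)-\alpha=\frac{(r\alpha-d)(g-\alpha)}{1-rg},\qquad 1-\alpha\Phi_\zeta(g)=\frac{(1-r\alpha)(1-\alpha g)}{1-rg}.$$

With $\psi_\zeta(g)=(g-\alpha)/(1-\alpha g)$ and $\nu=(r\alpha-d)/(1-r\alpha)$, this says that $\psi_\zeta\circ\Phi_\zeta=\nu\,\psi_\zeta$. Near $\zeta_0$, equation (B.1) is therefore equivalent to

$$\nu(\zeta)^N=\psi_\zeta(\gamma)/\psi_\zeta(-\gamma).\tag{B.3}$$

At $\zeta_0$ we have $|d|=1$ and $r=d\bar r$, where the bar denotes complex conjugation. Hence $\nu(\zeta_0)=-d(1-\gamma\bar r)/(1-\gamma r)$ has modulus one. For nearby $\zeta\in\mathbb C_+$, the number $\nu$ is the derivative of $\Phi_\zeta$ at its fixed point $\alpha$ in the disc. By Lemma 1 and the Schwarz lemma, $|\nu|<1$ there.

Let $\omega=\zeta-\zeta_0$ if $\zeta_0$ is finite, and let $\omega=1/\zeta$ otherwise. Write $\nu=\nu(\zeta_0)e^{-\chi(\omega)}$ with $\chi$ analytic and $\chi(0)=0$. Then $\operatorname{Re}\chi>0$ for all small $\omega$ with $\operatorname{Re}\omega>0$. Inspection of the leading Taylor term shows that $\chi'(0)$ is real and positive. We may therefore use $\chi$ as a local coordinate.

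The right-hand side of (B.3) vanishes at $\zeta_0$ but not identically. It thus equals $\chi^je^{h(\chi)}$ for an integer $j\geqslant1$ and an analytic function $h$. Write $\nu(\zeta_0)^N=e^{\mathrm i\phi_N}$ with $|\phi_N|\leqslant\pi$. Then (B.3) holds whenever $x=N\chi$ satisfies

$$x-j\log N=\mathrm i\phi_N-j\log x-h(x/N).$$

For large $N$, the right-hand side is analytic and of size $O(\log\log N)$ on the disc $|x-j\log N|\leqslant\sqrt{\log N}$. Rouché's theorem gives a root in this disc. At that root,

$$\omega=\Big(\frac{j}{\chi'(0)}+o(1)\Big)\frac{\log N}N.$$

For either choice of $\omega$, we get $\operatorname{Re}\zeta\geqslant c\log N/N$. This proves alternative 1.

#### B.4 Reflectionless elements

It remains to treat the case in which $r_2\equiv0$ at every $v\in(0,v_0]$. Then $D_{22}(v,v)=0$, and orthogonality gives $D_{11}(v,v)=0$.

Consider the expansion, for which $w_i=iv_0/N$ and $\Gamma_0=-1$. By Lipschitz continuity, compactness, and injectivity of $B(v,v)$, every cell satisfies, for large $N$,

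$$|D_{11}|\leqslant K/N,\qquad D_{12}^2=1-D_{11}^2,\qquad |Bu|\geqslant c|u|\ \text{ for all }u.\tag{B.4}$$

By (A.2) and induction, each $\Gamma_i$ is real rational, bounded by one in $\mathbb C_+$, and unimodular on the imaginary axis. In particular, $\Gamma_i(\infty)=\pm1$, and the limits

$$k_i=\lim_{\zeta\to+\infty}\zeta\,\big(1-\Gamma_i(\zeta)^2\big)$$

along the real axis are finite and nonnegative, with $k_0=0$.

Take $g=\Gamma_{i-1}(\zeta)$ in (A.2), multiply by $\zeta$, and let $\zeta\to+\infty$. The limit of $|\beta|^2$ is at least $(1-|D_{11}|)/(1+|D_{11}|)$, and $|u|\geqslant1$. By (B.4),

$$k_i\geqslant(1-2K/N)\,k_{i-1}+2c^2.$$

Hence $k_N\geqslant c'N$ for some $c'>0$.

The functions $r_1,r_2,d$ have the common denominator $\det(\zeta\,\mathrm{Id}-A)$, with numerators of degree at most $n$. For $d$, the numerator is $\det\begin{bmatrix}\zeta\,\mathrm{Id}-A&-B\\C&D\end{bmatrix}$. By (10), $\Gamma_N$ is thus a real Blaschke product of some degree $L$ with $1\leqslant L\leqslant nN$. In lowest terms,

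$$\Gamma_N(\zeta)=\varepsilon\,\frac{\zeta^L-\frac14k_N\zeta^{L-1}+\cdots}{\zeta^L+\frac14k_N\zeta^{L-1}+\cdots},\qquad\varepsilon=\pm1.$$

With $\gamma=\gamma(v_0)$, the $L$ roots of $\Gamma_N=\gamma$ have the sum

$$\frac{k_N}4\,\frac{\varepsilon+\gamma}{\varepsilon-\gamma}\geqslant\frac{c'N}{4}\,\frac{1-\gamma}{1+\gamma}.$$

Since $L\leqslant nN$, one root has real part at least $c'(1-\gamma)/(4n(1+\gamma))$. Lemma 1 with $\tau(T)=v_0^{-1}\log(1+v_0T)$ gives alternative 2. ∎

### C. Proofs of Corollary 1 and Proposition 1

**Corollary 1.** By the last sentence of Theorem 1, there is a velocity $v\in[0,v_0]$ at which $r_2=\rho\zeta^2+O(\zeta^3)$ with $\rho\neq0$. For $\zeta=\lambda/N$ and $|g|\leqslant1$, (9) and (10) give

$$\Phi_\zeta(g)=e^{-\delta\zeta}g+\rho\zeta^2+O(N^{-3}+N^{-2}|g|).$$

The first $N$ iterates of $0$ are therefore $O(N^{-1})$, so the remainder is $O(N^{-3})$ at every step. Summing the geometric series yields

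$$\Phi^N_\zeta(0)=\rho\zeta^2\,\frac{1-e^{-\delta\lambda}}{1-e^{-\delta\zeta}}+O(N^{-2}),$$

which is the claim. ∎

**Proposition 1.** Fix any $\lambda>0$ so large that $((1-v)/(1+v))^{\lambda/v}<\gamma(v)$. Far enough along the sequence, $S(\lambda)$ is a strict contraction and $|\Phi_\lambda(-1)|<\gamma(v)$. By (A.1), $B$ is then injective.

The rational function $\zeta\mapsto\Phi_\zeta(-1)$ is real and continuous on $(0,\infty)$. By (A.2) it is unimodular on the imaginary axis, so it tends to $1$ or $-1$ at infinity. It therefore equals $\gamma(v)$ or $-\gamma(v)$ at some real $\zeta>\lambda$. By Lemma 1 with $N=1$, one of the two amplifications is at least $e^{2\lambda\tau(T)}$. Since $\lambda$ can be arbitrarily large, the claim follows. ∎

### D. Proof of Theorem 2

The exact balance is (12). Throughout this appendix, $N$ is sufficiently large.

#### D.1 The error equation

For $\sigma\in[0,1]$, let $w(t,\sigma)=\dot a+\sigma\dot\ell$ and

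$$\Lambda(t,\sigma)=(\partial_tG(w))\,G(w)^{-1}-\frac{\dot\ell}{2\ell}\,\mathrm{Id}.$$

This matrix is bounded under Assumption 1. Let $\Lambda_i$ be its value at $\sigma=(i-\frac12)/N$. Then (11) is the case $f_i=0$ of

$$\eta\dot x_i=(\Sigma-\bar w_i\mathrm{Id})(y_{i-1}-y_i)+\eta\Lambda_ix_i+\eta f_i.\tag{D.1}$$

For a solution $e$ of (1), put $Y(t,\sigma)=G(w)e(t,a+\sigma\ell)$. The matrices $\Sigma$, $G$ and the derivatives of $G$ commute, and $2G\,\partial_\sigma G=-\dot\ell\,\Sigma$. The chain rule therefore gives

$$\partial_tY=-\ell^{-1}(\Sigma-w\,\mathrm{Id})\,\partial_\sigma Y+\Lambda Y.$$

Expand about the cell midpoints. The exact nodal values then satisfy (D.1) with $f_i=O(N^{-1})$ on ladder cells and $f_i=O(N^{-2})$ on midpoint cells. Thus the error satisfies (4) and (D.1), with forcing of this size and zero initial state.

It suffices to estimate solutions of (4) and (D.1). The norm $\|x\|^2=\eta\sum_i|x_i|^2$ is uniformly equivalent to $|z|^2$, and

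$$\tfrac{\mathrm d}{\mathrm dt}|z_i|^2=y_{i-1}^\top\Sigma y_{i-1}-y_i^\top\Sigma y_i+O(\eta|x_i||f_i|).\tag{D.2}$$

In each subsection below, $\simeq$ denotes equality up to terms bounded by $K\mathcal R$, with $\mathcal R$ as specified there.

#### D.2 The ladder chain

Let $\mathcal R=\|x\|^2+\|f\|^2$. Every nodal variable is either a component of $x$ or is given by (4). Hence

$$N^{-1}\sum_{i=0}^N|y_i|^2\leqslant K\|x\|^2,\qquad |\eta\dot x_i|\leqslant K(|y_{i-1}|+|y_i|+\eta|f_i|).\tag{D.3}$$

Define $E=\sum_{i=1}^N(1+\bar w_i^2)|z_i|^2+F$, where

$$F=\eta\sum_{i=1}^N\bar w_iU_iJ_{i-1}+\eta\sum_{i=1}^{N-1}w_iU_iJ_i+\frac\eta2\,(w_0U_0J_0+w_NU_NJ_N).$$

Since $|U_0|\leqslant|J_0|$ and $|J_N|\leqslant|U_N|$, we have $|F|\leqslant\eta\sum_i(|\bar w_i|+K/N)|x_i|^2$. Also, $|z_i|^2\geqslant\eta|x_i|^2/(1+|\bar w_i|)$. Therefore

$$K\|x\|^2\geqslant E\geqslant\eta\sum_i\Big(\frac{1-|\bar w_i|}{1+|\bar w_i|}-\frac KN\Big)|x_i|^2\geqslant c\|x\|^2.$$

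Differentiate $F$, using $U_0J_0=-\kappa(\dot a)J_0^2$ and $U_NJ_N=-\kappa(\dot b)U_N^2$. Derivatives of the coefficients contribute $O(\|x\|^2)$, so

$$\dot F\simeq\eta\sum_{i=1}^N\Big[(\bar w_iJ_{i-1}+w_iJ_i)\dot U_i+(w_{i-1}U_{i-1}+\bar w_iU_i)\dot J_{i-1}\Big].$$

By (D.3), we may replace $w_{i-1}$ and $w_i$ by $\bar w_i$. Using (D.1) then gives

$$\dot F\simeq\sum_i\bar w_i(y_{i-1}+y_i)^\top\Sigma\,\eta\dot x_i\simeq\sum_i\bar w_i(y_{i-1}+y_i)^\top(\mathrm{Id}-\bar w_i\Sigma)(y_{i-1}-y_i).$$

Now add (D.2) with the weights $1+\bar w_i^2$, and note that $(1+w^2)\Sigma+w(\mathrm{Id}-w\Sigma)=\Sigma+w\,\mathrm{Id}$. With $\Theta(w,y)=y^\top(\Sigma+w\,\mathrm{Id})y$, we obtain

$$\dot E\simeq\sum_i\big[\Theta(\bar w_i,y_{i-1})-\Theta(\bar w_i,y_i)\big]\simeq\Theta(w_0,y_0)-\Theta(w_N,y_N),$$

where the last step uses (D.3) again. Since $\Theta(w,G(w)e)=2(1-w^2)VI$, both boundary terms vanish by (4).

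Thus $\dot E\leqslant K(E+\|f\|^2)$. Gronwall's inequality gives stability when $f=0$, and first-order convergence when $f_i=O(N^{-1})$.

#### D.3 The hybrid chain

Now let

$$\mathcal R=\|x\|^2+\eta\sum_{i=2}^{N-1}|f_i|^2+\eta^2(|f_1|^2+|f_N|^2).$$

The first bound in (D.3) fails for this chain and is not used. Summing (D.2) and using (4) gives

$$\tfrac{\mathrm d}{\mathrm dt}|z|^2\leqslant K(|x_1|^2+|x_N|^2)+K\mathcal R.\tag{D.4}$$

We absorb $|x_N|^2$ with two nonnegative quadratic forms.

*Interior cells.* For $2\leqslant i\leqslant N-1$, let $\pi_i=(p_{i-1}+p_i)/2$ and $\xi_i=\pi_i/(1-\bar w_i)$. Then $|\pi_i|\leqslant|x_i|$. Projecting (D.1) on $(1,1)/\sqrt2$ gives

$$\eta\dot\xi_i=p_{i-1}-p_i+O(\eta|x_i|+\eta|f_i|).\tag{D.5}$$

Define

$$W=\frac\eta4\sum_{i=2}^{N-2}\frac iN(1-w_i)(\xi_i+\xi_{i+1})^2,$$

so that $0\leqslant W\leqslant K\|x\|^2$. We have $p_{i-1}-p_{i+1}=2(\pi_i-\pi_{i+1})$ and

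$$(1-w_i)(\xi_i+\xi_{i+1})=\pi_i+\pi_{i+1}+O\big(N^{-1}(|\pi_i|+|\pi_{i+1}|)\big).$$

Hence (D.5) and summation by parts yield

$$\dot W\simeq\sum_{i=2}^{N-2}\frac iN(\pi_i^2-\pi_{i+1}^2)\simeq-\pi_{N-1}^2.\tag{D.6}$$

*The last cell.* Insert $J_N=-\kappa U_N$, where $\kappa=\kappa(\dot b)$, and $U_{N-1}=\sqrt2p_{N-1}-J_{N-1}$ into (D.1). This gives

$$\eta\dot x_N=Mx_N+\mathbf b\,p_{N-1}+\eta(\Lambda_Nx_N+f_N),$$

$$M=(\mathrm{Id}-\bar w_N\Sigma)\begin{bmatrix}\kappa&1\\-1&-1\end{bmatrix},\qquad\mathbf b=\sqrt2\,(-\bar w_N,1).$$

Here $\operatorname{tr}M=\kappa-1<0$ and $\det M=(1-\bar w_N^2)(1-\kappa)>0$. So $M$ ranges over a compact set of Hurwitz matrices, and $\dot M$ is bounded. The solution $X\succ0$ of $M^\top X+XM=-\mathrm{Id}$ is therefore bounded together with $\dot X$.

Put $\check x=x_N+\frac12\mathbf b\,\xi_{N-1}$. By (D.5),

$$\eta\,\tfrac{\mathrm d}{\mathrm dt}\check x=Mx_N+\mathbf b\,\pi_{N-1}+\varrho=M\check x+O(|\pi_{N-1}|)+\varrho.$$

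The remainder satisfies $|\varrho|\leqslant K\eta(|x_{N-1}|+|x_N|+|f_{N-1}|+|f_N|)$, so $|\varrho|^2\leqslant K\mathcal R$.

The form $Z=\eta\,\check x^\top X\check x$ satisfies $0\leqslant Z\leqslant K\|x\|^2$. By Young's inequality,

$$\dot Z\leqslant-\tfrac12|\check x|^2+K\pi_{N-1}^2+K\mathcal R\leqslant-\tfrac14|x_N|^2+K\pi_{N-1}^2+K\mathcal R.\tag{D.7}$$

*Conclusion.* Consider the reflection $s\mapsto-s$, $(V,I)\mapsto(I,-V)$. It reverses the order of the nodes, maps $w$ to $-w$, and maps $(U,J)$ to $(J,-U)$. It preserves both types of element and the conditions (4). It therefore provides forms $W'$ and $Z'$ for the first cell, with the analogues of (D.6) and (D.7).

Set

$$E=|z|^2+K_1(Z+Z')+K_2(W+W').$$

Choose $K_1$ large enough to absorb the boundary terms in (D.4). Then choose $K_2$ large enough to absorb the term $\pi_{N-1}^2$ from (D.7) and its reflection. The form $E$ is uniformly equivalent to $\|x\|^2$, and $\dot E\leqslant K\mathcal R$.

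Gronwall's inequality gives stability. For the forcing found in D.1, we have $\mathcal R=\|x\|^2+O(N^{-4})$, which gives second-order convergence. ∎

### E. Proof of Proposition 2

Add a forcing term $\eta f_i$ to (13), and let

$$E=\eta\sum_i\bar e_i^\top(\mathrm{Id}-\bar w_i\Sigma)^{-1}\bar e_i.$$

This form is uniformly equivalent to $|z|^2$. Since $(\mathrm{Id}-w\Sigma)^{-1}(\Sigma-w\,\mathrm{Id})=\Sigma$, we obtain

$$\begin{aligned}\dot E&=\sum_i(e_{i-1}+e_i)^\top\Sigma(e_{i-1}-e_i)+O(E+\|f\|^2)\\&=2(V_0I_0-V_NI_N)+O(E+\|f\|^2).\end{aligned}$$

Gronwall's inequality proves stability whenever $V_0I_0=V_NI_N=0$. The nodal values of a $C^3$ solution satisfy the forced equation with $f_i=O(N^{-2})$. The error satisfies (4), so the same estimate proves second-order convergence.

The continuous counterpart $E=\int_a^be^\top(\mathrm{Id}-w\Sigma)^{-1}e\,\mathrm ds$, with $w$ as in D.1, obeys the same estimate. This shows that the TL has finite amplification, as stated in Section 2. ∎
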